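# A SHORT PROOF OF AN EXACT CRITERION FOR FORWARD-BACKWARD ANALYTIC PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ belong to the Hardy space of the unit disc, and let $a,z,b$ be distinct points of the disc with $f(a)\neq0$. The Forward-Backward Algorithm of Qu, Qian, Deng, Li and Zhou seeks $f(z)$ from $f(a)$ and five intensity measurements built on these points. We give a necessary and sufficient condition for these data to determine $f(z)$. The proof has two steps: a normalization of the measurements, and the identity $\operatorname{Re}(\overline vw)-\operatorname{Re}(vw)=2\operatorname{Im}v\operatorname{Im}w$. The main lemma behind the algorithm follows, with two corrections that we show to be necessary. When $f(z)$ has two candidate values, $b$ must avoid the hyperbolic geodesic through $a$ and $z$, and the four auxiliary solutions in the lemma need not all exist. For every $f$ with $f(a)\ne0$ and every $z\neq a$, the data determine $f(z)$ for an open dense set of points $b$.

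**Key words** phase retrieval; Hardy space; Szegö kernel; Takenaka-Malmquist system; Forward-Backward Algorithm

**2010 MR Subject Classification** 30H10

## 1 Introduction

An optical detector records the intensity of a wave and loses its phase. Phase retrieval is the task of restoring the lost information. We consider it in the Hardy space $H^2(\mathbb D)$ of power series with square summable coefficients, with measurement vectors taken from Takenaka-Malmquist (TM) systems. For points of the unit disc $\mathbb D$, write

$$k_a(w)=\frac1{1-\overline aw},\qquad e_a=\sqrt{1-|a|^2}\,k_a,\qquad \phi_{a_1\cdots a_n}(w)=\prod_{l=1}^n\frac{w-a_l}{1-\overline a_lw}.$$

The TM functions are

$$B_{a_1\cdots a_n}=e_{a_n}\phi_{a_1\cdots a_{n-1}},\tag{1.1}$$

and $|\langle f,B_{a_1\cdots a_n}\rangle|$ is called an $n$-intensity measurement.

The 1-intensity measurements amount to values of $|f|$. Recovery from such values is studied in [1, 6, 9]. Measurements against TM functions were considered in [5], and then by Qu, Qian, Deng, Li and Zhou in [8]. The main part of [8] is the Forward-Backward (FB) Algorithm. For distinct $a,z,b\in\mathbb D$ it uses the data

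$$f(a)\ne0,\quad|\langle f,B_z\rangle|,\quad|\langle f,B_{az}\rangle|,\quad|\langle f,B_b\rangle|,\quad|\langle f,B_{ab}\rangle|,\quad|\langle f,B_{azb}\rangle|.\tag{1.2}$$

We say that the data *determine* $f(z)$ if $g(z)=f(z)$ for every $g\in H^2(\mathbb D)$ with the same data.

The first four measurements leave at most two candidates for $f(z)$, and a set $S_b$ of at most two candidates for $f(b)$. Each candidate for $f(z)$, combined with the third and fifth measurements, produces its own group of solutions for $f(b)$. Let $T_b$ be the union of these groups. The algorithm rests on [8, Lemma 3.2]. That lemma assumes that $b$ is close to $z$, that $f(a)$, $f(z)$, $\langle f,B_{ab}\rangle$ and $\langle f,B_{azb}\rangle$ are non-zero, and that the opening angles of the two pairs of candidates differ (see §3). It asserts that

(A) $T_b$ consists of four distinct numbers;

(B) $S_b\cap T_b$ has one or two elements, and in either case $f(z)$ can be determined.

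The only proof we know is the one in [8], which separates cases and compares orientations of congruent triangles. We replace it by a direct computation that decides, for every $b\neq a,z$, whether the data determine $f(z)$. The computation needs no closeness assumption, and no non-vanishing assumption other than $f(a)\neq0$.

It also shows that the lemma cannot be proved exactly as printed. Suppose that $f(z)$ has two candidates, since otherwise it is already known. Under the above hypotheses we prove that (A) holds exactly when each group has two elements, and that (B) holds exactly when $b$ is off the hyperbolic geodesic through $a$ and $z$. Thus both assertions are obtained wherever they are true. Off the geodesic we further prove that $S_b\cap T_b$ is a single point, which [8, Remark 3.3] reports as an experimental observation.

The two candidates and the use of an auxiliary point come from [8]. Formula (2.1) below is [8, Lemma 3.1(ii)] and goes back to adaptive Fourier decomposition [7]; we include its proof. Measuring against a known reference, with a conjugate "twin" as the resulting ambiguity, is familiar from holography [3]. The failure on the geodesic is an instance of the conjugation ambiguity of real measurement vectors, studied in [2]. Related elementary arguments with intersecting circles appear in [4].

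Step I, in Section 2, reduces the data to five moduli involving two unknown numbers. Step II, in Section 3, solves the reduced problem and applies the solution to the FB Algorithm. Section 4 gives counterexamples to the uncorrected forms of (A) and (B).

## 2 Step I: Normalization of the $k$-Intensity Measurements, $k=1,2,3$

Let $f\in H^2(\mathbb D)$, let $a_1,\cdots,a_n\in\mathbb D$ be distinct, $n\geq0$, and put $\phi=\phi_{a_1\cdots a_n}$. Suppose that a linear combination $s$ of $k_{a_1},\cdots,k_{a_n}$ agrees with $f$ at these points. Then $f-s=\phi h$ with $h\in H^2(\mathbb D)$. The function $\phi e_w$ vanishes at every $a_l$, so it is orthogonal to $s$ by the reproducing property. Since $|\phi|=1$ on the unit circle, for $w\in\mathbb D\setminus\{a_1,\cdots,a_n\}$ we get

$$\langle f,B_{a_1\cdots a_nw}\rangle=\langle\phi h,\phi e_w\rangle=\langle h,e_w\rangle=\sqrt{1-|w|^2}\;\frac{f(w)-s(w)}{\phi(w)}.\tag{2.1}$$

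From now on $a,z,b\in\mathbb D$ are distinct and $f(a)\ne0$. Define

$$p(w)=f(a)\frac{1-|a|^2}{1-\overline aw},\qquad u(w)=\frac{f(w)}{p(w)}-1,\qquad L(w)=\frac{(w-a)(1-|z|^2)}{(z-a)(1-\overline zw)},$$

and

$$\xi=u(z),\qquad\eta=u(b),\qquad\lambda=L(b).\tag{2.2}$$

The zero-free function $p$ and the number $\lambda\ne0$ are known, while $\xi$ and $\eta$ are unknown. We call $(x,y)\in\mathbb C^2$ *admissible* if the five numbers

$$|1+x|,\quad|x|,\quad|1+y|,\quad|y|,\quad|y-\lambda x|\tag{2.3}$$

are the same as for $(\xi,\eta)$.

**Lemma 2.1** A pair $(x,y)$ is admissible if and only if some $g\in H^2(\mathbb D)$ with the same data (1.2) as $f$ satisfies $g(z)=p(z)(1+x)$ and $g(b)=p(b)(1+y)$.

**Proof** We have $p(a)=f(a)$, $L(a)=0$ and $L(z)=1$. The function $pL$ lies in the span of $k_a$ and $k_z$, because that span consists of all polynomials of degree at most one divided by $(1-\overline aw)(1-\overline zw)$. So in (2.1) we may take $s=0$ for no points, $s=p$ for the point $a$, and $s=p(1+\xi L)$ for the points $a,z$. The corresponding remainders $f-s$ are

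$$p(1+u),\qquad pu,\qquad p(u-\xi L).$$

Hence the five measurements in (1.2) are the numbers (2.3) at $(\xi,\eta)$, multiplied by positive factors that depend only on $a,z,b$ and $f(a)$.

The same computation applies, with the same factors, to every $g\in H^2(\mathbb D)$ with $g(a)=f(a)$. Such a $g$ therefore has the data of $f$ exactly when its pair $(x,y)$ is admissible. Finally, every pair arises from such a $g$: take $g=p(1+q)$, where $q$ is a polynomial with $q(a)=0$, $q(z)=x$ and $q(b)=y$. □

The Möbius map $L$ sends $a,z,1/\overline z$ to $0,1,\infty$, where $1/\overline z=\infty$ if $z=0$. Thus the preimage of the extended real line is the circle or line through these three points. It is orthogonal to the unit circle, as it contains the symmetric points $z$ and $1/\overline z$. Its part in $\mathbb D$ is the hyperbolic geodesic $\Gamma$ through $a$ and $z$, so

$$\lambda\in\mathbb R\iff b\in\Gamma.\tag{2.4}$$

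## 3 Step II: Phase Retrieval Based on a Conjugation Identity

For all complex numbers $v$ and $w$,

$$\operatorname{Re}(\overline vw)-\operatorname{Re}(vw)=2\operatorname{Im}v\,\operatorname{Im}w.\tag{3.1}$$

This identity gives the main result.

**Theorem 3.1** Let $f\in H^2(\mathbb D)$, let $a,z,b\in\mathbb D$ be distinct with $f(a)\neq0$, and let $\xi,\eta,\lambda$ be given by (2.2). Then

(i) apart from $(\xi,\eta)$, only the following three pairs can be admissible, and

$$\begin{aligned}
(\overline\xi,\eta)\ \text{is admissible}&\iff\operatorname{Im}\xi\,\operatorname{Im}(\lambda\overline\eta)=0,\\
(\xi,\overline\eta)\ \text{is admissible}&\iff\operatorname{Im}\eta\,\operatorname{Im}(\lambda\xi)=0,\\
(\overline\xi,\overline\eta)\ \text{is admissible}&\iff\operatorname{Im}\lambda\,\operatorname{Im}(\xi\overline\eta)=0;
\end{aligned}$$

(ii) the data (1.2) determine $f(z)$ if and only if $\xi$ is real or

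$$\text{none of}\quad\lambda,\quad\lambda\overline\eta,\quad\xi\overline\eta\quad\text{is real}.\tag{3.2}$$

**Proof** We begin with (i). Since $|1+x|^2=1+2\operatorname{Re}x+|x|^2$, the first four numbers in (2.3) have the right values exactly when $x\in\{\xi,\overline\xi\}$ and $y\in\{\eta,\overline\eta\}$. For these pairs, expanding $|y-\lambda x|^2$ shows that the fifth has the right value exactly when

$$\operatorname{Re}(\lambda x\overline y)=\operatorname{Re}(\lambda\xi\overline\eta).$$

For the three pairs listed, the left side equals, respectively,

$$\operatorname{Re}(\overline\xi\cdot\lambda\overline\eta),\qquad\operatorname{Re}(\eta\cdot\lambda\xi),\qquad\operatorname{Re}(\lambda\overline\xi\eta)=\operatorname{Re}(\overline\lambda\cdot\xi\overline\eta).$$

Each of these arises from $\operatorname{Re}(\lambda\xi\overline\eta)$ by conjugating one of the three factors. Apply (3.1) with $v$ equal to that factor and $w$ equal to the product of the other two. This proves (i).

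By Lemma 2.1, the data determine $f(z)$ exactly when every admissible pair has first entry $\xi$. This is automatic if $\xi$ is real. Otherwise it means that neither $(\overline\xi,\eta)$ nor $(\overline\xi,\overline\eta)$ is admissible, which by (i) is (3.2). This proves (ii). □

The proof is constructive. The first four measurements give $\xi$ and $\eta$ up to the signs of their imaginary parts. One tests the at most four choices of signs against the fifth measurement. If all surviving pairs have the same first entry $x$, then $f(z)=p(z)(1+x)$.

We now express the theorem in the terms of [8]. The candidates for $f(w)$, $w=z,b$, are $p(w)(1+u(w))$ and $p(w)(1+\overline{u(w)})$. As in the proof of [8, Lemma 3.2], their *opening angle* is taken at the vertex $p(w)$, so it is the angle between $u(w)$ and $\overline{u(w)}$. We write possible values of $f(b)$ as $p(b)(1+y)$ and use $y$ as the coordinate. Then

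$$S_b=\{\eta,\overline\eta\},\qquad T_b=T(\xi)\cup T(\overline\xi),$$

where the group produced by the candidate $x\in\{\xi,\overline\xi\}$ is

$$T(x)=\{y\in\mathbb C:\ |1+y|=|1+\eta|,\ \ |y-\lambda x|=|\eta-\lambda\xi|\}.$$

Thus $y\in S_b\cap T(x)$ if and only if $(x,y)$ is admissible. In particular, $S_b\cap T_b$ contains $\eta$ and has at most two elements. If $\xi$ is real, the two groups coincide and the first two measurements already give $f(z)$. The remaining case is as follows.

**Corollary 3.2** Let $f\in H^2(\mathbb D)$ and $a,z\in\mathbb D$, with $z\ne a$, $f(a)\ne0$ and $\xi\notin\mathbb R$. There is a disc $U\subset\mathbb D\setminus\{a\}$ centred at $z$ such that, for all $b\in U\setminus\{z\}$,

(1) the groups $T(\xi)$ and $T(\overline\xi)$ are disjoint and have at most two elements each, so $T_b$ has four elements exactly when each group has two;

(2) if $b\notin\Gamma$ and the opening angles at $z$ and $b$ differ, then $S_b\cap T(\xi)=\{\eta\}$, $S_b\cap T(\overline\xi)=\emptyset$, and the data determine both $f(z)$ and $f(b)$.

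Moreover,

(3) the points $b\ne a,z$ for which the data determine $f(z)$ form an open dense subset of $\mathbb D$, and this subset does not meet $\Gamma$.

**Proof** As $b\to z$, we have $\lambda\to1$ and $\eta\to\xi$. So we can choose $U$ such that, for $b\in U$, the numbers $\eta,\lambda\xi,\lambda\overline\xi,\lambda\overline\eta$ are non-real and $|\eta-\lambda\xi|<|\lambda\operatorname{Im}\xi|$.

We first prove (1). The circles of radius $|\eta-\lambda\xi|$ about $\lambda\xi$ and $\lambda\overline\xi$ are disjoint, since their centres are $2|\lambda\operatorname{Im}\xi|$ apart. Neither is centred at $-1$, so each meets the circle $|1+y|=|1+\eta|$ in at most two points.

Next we prove (2). By (2.4), $\lambda$ is non-real. So is $\xi\overline\eta$, for otherwise $\xi/\overline\xi=\eta/\overline\eta$ and the opening angles would agree. With the choice of $U$, this makes all three products in Theorem 3.1(i) non-zero. Hence $(\xi,\eta)$ is the only admissible pair.

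Finally we prove (3). Condition (3.2) says that the three functions $L$, $u/L$ and $u/\xi$ are non-real at $b$. By (2.4) this excludes $\Gamma$. The three functions are holomorphic in $\mathbb D$, since $u(a)=0$. None is a real constant: the first and third equal $0$ at $a$ and $1$ at $z$, and the second equals $\xi$ at $z$. By the open mapping theorem, each is real only on a closed nowhere dense subset of $\mathbb D$. The complement of the union of these three sets is open and dense. □

**Remark 3.3** Most of the proof in [8] treats the case in which $S_b\cap T_b$ has two elements. It chooses between them on the ground that holomorphic maps preserve orientation. That property is local, however, and the vertex $a$ of the triangle $a,z,b$ does not approach $z$. In fact no valid choice exists. For $\xi\notin\mathbb R$ and $b\in U\setminus\{z\}$, a second element means that $(\overline\xi,\overline\eta)$ is admissible. By Lemma 2.1, both candidates are then values of Hardy space functions with the given data.

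**Remark 3.4** The purpose of the FB Algorithm is nevertheless achieved for every $f\in H^2(\mathbb D)$ with $f(a)\neq0$ and every $z\neq a$. Let $b$ run through a sequence of points other than $a,z$ that is dense in some open subdisc of $\mathbb D$, and apply the test described after Theorem 3.1. If $\xi$ is real, the first trial gives $f(z)$. Otherwise, by Corollary 3.2(3), the test succeeds after finitely many trials, and success is visible from the data. This supplies the function values required by the adaptive Fourier decomposition scheme of [8, §4].

## 4 Examples

Two examples show that the corrections to (A) and (B) are needed. In both we take $a=-\frac12$, $z=0$, $0<|b|<\frac12$, and

$$f_\pm(w)=\frac{1+(1+2w)(w\pm\mathrm i)}{2+w}.$$

Then $f_\pm(a)=\frac23$, $p(w)=1/(2+w)$, and

$$\lambda=1+2b,\qquad\xi=\pm\mathrm i,\qquad\eta=\lambda(b\pm\mathrm i),\qquad\eta-\lambda\xi=\lambda b.$$

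Hence $f_\pm(z)$, $\langle f_\pm,B_{ab}\rangle$ and $\langle f_\pm,B_{azb}\rangle$ are non-zero. The opening angle at $z$ is $\pi$, and the one at $b$ differs from it whenever $\operatorname{Re}\eta\neq0$.

**Example 4.1** Let $b$ be real. Then $\operatorname{Re}\eta=b(1+2b)\ne0$, so the hypotheses of [8, Lemma 3.2] hold with $b$ arbitrarily close to $z$. The number $\lambda$ is real, and the pairs $(\xi,\eta)$ of $f_+$ and $f_-$ are complex conjugates. The two functions therefore have the same data (1.2). Yet

$$f_+(0)=\frac{1+\mathrm i}2\neq\frac{1-\mathrm i}2=f_-(0),$$

so (B) fails.

**Example 4.2** Let $f=f_+$ and $b=\mathrm it$ with $t>0$ small. Then $\eta=(1+t)(\mathrm i-2t)$ has non-zero real part, so the hypotheses hold again. Since $\lambda\overline\xi=2t-\mathrm i$,

$$|1+\lambda\overline\xi|-|1+\eta|=\frac{3t}{\sqrt2}+O(t^2),\qquad|\eta-\lambda\xi|=t+O(t^2).$$

For small $t$ the first quantity exceeds the second, so $T(\overline\xi)$ is empty by the triangle inequality. Thus $T_b$ has at most two elements, and (A) fails. Here $b\notin\Gamma$, and the data still determine $f(0)$ by Corollary 3.2(2).

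Both examples remain counterexamples if the opening angles are measured at the origin instead of at $p(w)$. The angle for $z$ is then $\pi/2$, while the angle for $b$ is not, because $|\operatorname{Re}(1+\eta)|\neq|\operatorname{Im}(1+\eta)|$ in both examples.
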